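# Elementary Closures of 0,1 Programs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li compared the elementary closures of eighteen families of cuts for pure 0,1 programs. Their proof quotes several theorems and includes two computer calculations. We give a proof that uses only linear programming duality and examples with at most four variables. We obtain their diagram of ten classes under the convention that strengthening treats all slacks as integer and that tableau cuts come from rows of variables $x_k$ with value strictly between 0 and 1. Some such convention is needed: when their definitions are read literally, three of their inclusions fail on a two-variable knapsack. The same proof gives the exact diagram for the literal definitions, which has eleven classes.

**Key Words:** Integer programming, elementary closure, split cut, Gomory cut, lift-and-project.

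## 1 Introduction

Many classical cuts of integer programming are the same inequalities in different forms. Elementary closures [7] make such comparisons precise. The closure $P_X$ of a family $X$ consists of the points of the linear relaxation $P$ that satisfy every cut of $X$ generated from $P$. Cornuéjols and Li [9] compared eighteen closures and concluded that, for pure 0,1 programs, they are related as in Figure 1 below. Their proof quotes results of Balas and Perregaard [4], Lovász and Schrijver [13] and Ceria [6], among others. Two separations, $P_D\not\subseteq P_{SA}$ and $P_{L\&P+S}\not\subseteq P_C$, rest on solver runs for instances with nine and ten variables.

We prove the whole comparison directly. Every tableau cut is one of three formulas in the slack variables, and the equalities follow from these formulas and one duality lemma. Most separations come from testing the center of the cube. A parallelogram replaces the first solver run, and a parity argument in three variables replaces the second.

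The statement also needs a correction. Under the literal definitions of [9], the inclusions $P_{MIB}\subseteq P_{FB}$, $P_{MIBF}\subseteq P_{FBF}$ and $P_{L\&P+S}\subseteq P_{MIB}$ are false. We prove Figure 1 under a uniform convention on slacks and rows (Section 2.7), and we determine the true diagram under the literal one.

Several ingredients are known, although we prove all of them. Lemma 1 is due to Balas and Perregaard [4] for 0,1 disjunctions and to Andersen, Cornuéjols and Li [1] in general. Short proofs appear in [5, 11], and we use Bonami's linear program [5]. Item (2) below is due to Nemhauser and Wolsey [14], and items (3) and (4) come from [2, 3, 4]. Half-integral test points are familiar from rank lower bounds [8, 10]. The example in (7) goes back to [13] and is explicit in [12], and the polytopes in (8) and (9) are those of [9]. To our knowledge, the examples in (6) and (10)–(12) are new.

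## 2 The Families of Cuts

Let $P=\{x\in R^d: Ax\le b\}$, where $A$ has rows $a_1,\dots,a_m$ and the variables $x_1,\dots,x_n$ are to be integer. The first $d$ constraints are $-x_j\le 0$. Write $s=b-Ax$, so that $s_j=x_j$ for $j\le d$, and let $\Pi=Z^n\times\{0\}^{d-n}$.

In the *pure* case, $d=n$ and $A,b$ are integral. In the *0,1* case, the constraints include $x_j\le1$ for $j\le n$. We write $\{t\}$, $t^+$, $t^-$ for the fractional, positive and negative parts of $t$, componentwise for vectors.

Let $J$ index the $s_i$ whose integrality is used in mixed integer cuts and in strengthening. Either $J=\{1,\dots,n\}$ or, in the pure case, $J=\{1,\dots,m\}$.

### 2.1 Disjunctive cuts and $P_D$, $P_{SD}$

For a polyhedron $K$ and $(\pi,\pi_0)\in\Pi\times Z$, let $K(\pi,\pi_0)$ be the convex hull of the points of $K$ that satisfy $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. Then $P_D=\bigcap P(\pi,\pi_0)$ and, in the 0,1 case, $P_{SD}=\bigcap_{j\le n}P(e_j,0)$.

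### 2.2 Gomory cuts and $P_F$, $P_{MI}$

Call $\lambda\in R^m$ a *multiplier* if $\pi=\lambda A\in\Pi$ and $\lambda b\notin Z$. With $\pi_0=\lfloor\lambda b\rfloor$ and $f=\{\lambda b\}$, it gives the identity
$$\pi x+\lambda s=\pi_0+f.\tag{$*$}$$
Put $\varphi(t)=(1-f)t^++ft^-$ and
$$\psi(t)=\min_{k\in Z}\varphi(t+k)=\min\big((1-f)\{t\},\,f\{-t\}\big).$$
We attach three cuts to $\lambda$, the last one only in the pure case:
$$\begin{aligned}
I(\lambda):&\quad \textstyle\sum_i\varphi(\lambda_i)s_i\ge f(1-f),\\
G(\lambda):&\quad \textstyle\sum_{i\in J}\psi(\lambda_i)s_i+\sum_{i\notin J}\varphi(\lambda_i)s_i\ge f(1-f),\\
F(\lambda):&\quad \textstyle\sum_i\{\lambda_i\}s_i\ge f.
\end{aligned}$$

The cuts $G(\lambda)$ and $F(\lambda)$ are Gomory's mixed integer and fractional cuts, with closures $P_{MI}$ and $P_F$. The usual definition starts from combinations of the equations of the standard form, which are the identities $(*)$ with $\pi=0$. It gives the same cuts, because absorbing $\pi_jx_j=\pi_js_j$ into $\lambda s$ changes neither $G$ nor $F$.

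Two facts will be used throughout.

**(a)** $I(\lambda)$ is valid for $K(\pi,\pi_0)$ whenever $s_i\ge0$ on $K$ for all $i$ in the support of $\lambda$. Indeed, $(*)$ gives $\lambda^+s\ge f$ if $\pi x\le\pi_0$, and $\lambda^-s\ge1-f$ if $\pi x\ge\pi_0+1$.

**(b)** By the definition of $\psi$, we have $G(\lambda)=I(\lambda+\mu)$ for an integral vector $\mu$ supported on the indices $i\in J$ with $\lambda_i\ne0$. Comparing coefficients, $G(\lambda)$ implies $I(\lambda)$ on $P$, and it implies $F(\lambda)$ if $J=\{1,\dots,m\}$.

### 2.3 Rounding cuts and $P_C$, $P_{MIR}$

In the pure case, $P_C$ is the closure of the Chvátal cuts $\lfloor uA\rfloor x\le\lfloor ub\rfloor$, $u\ge0$.

Let $t_1,t_2$ be the slacks of two valid inequalities for $P$ such that $\pi x+t_2-t_1=\pi_0+f$ identically, where $(\pi,\pi_0)\in\Pi\times Z$ and $0\le f<1$. The mixed integer rounding cut is $\pi x-t_1/(1-f)\le\pi_0$. These cuts define $P_{MIR}$.

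### 2.4 Tableau cuts and their closures

A *basis* is a set $N$ of $d$ linearly independent rows of $A$; it indexes the nonbasic variables. Its cone $K_N=\{x: s_i\ge0,\ i\in N\}$ has an apex $\bar x$, and $N$ is *feasible* if $\bar x\in P$. Call $\lambda$ *basic* if the rows in its support are independent, that is, if its support lies in a basis.

The tableau row of $x_k$ is $(*)$ for the unique $\lambda$ supported on $N$ with $\lambda A=e_k$. Here $\lambda b=\bar x_k$. In the pure case, the row of any basic $s_i$ arises in the same way from $\lambda A=-a_i$, after adding $b_i$ to both sides. Rows with an integral right-hand side give no cut. The cuts $F(\lambda)$ and $G(\lambda)$ from tableau rows define $P_{FB}$ and $P_{MIB}$.

The intersection cuts are the inequalities valid for some $K_N(e_k,\pi_0)$, $k\le n$, and they define $P_{IB}$. To strengthen such a cut, apply the disjunction to $x_k-\mu s$ instead of $x_k$. The vector $\mu$ is integral, supported on $J\cap N$, and chosen to minimize the coefficients of the cut. This defines $P_{IB+S}$.

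Using feasible bases only gives $P_{FBF}$, $P_{MIBF}$, $P_{IBF}$ and $P_{IBF+S}$.

### 2.5 Lifting and $P_{L\&P}$, $P_{SA}$, $P_{LS}$

In the 0,1 case, multiply the constraints by $x_j$ and by $1-x_j$, and write $y^j$ for the linearization of $x_jx$. This gives
$$Ay^j\le x_jb,\qquad A(x-y^j)\le(1-x_j)b,\qquad y^j_j=x_j.\tag{$**$}$$
The closure $P_{L\&P}$ consists of the $x$ for which $(**)$ is solvable for every $j\le n$. For $P_{SA}$ we also require $y^j_i=y^i_j$ for $i,j\le n$, and we call this value $z_{ij}$. For $P_{LS}$ we further require that the symmetric matrix $Z$ with row 0 equal to $(1,x_1,\dots,x_n)$ and remaining block $(z_{ij})$ be positive semidefinite.

### 2.6 Strengthened lift-and-project cuts and $P_{L\&P+S}$

Fix $j\le n$. Consider the cone of all $(u,v,u_0,v_0)\ge0$ for which
$$us-u_0x_j\qquad\text{and}\qquad vs+v_0(x_j-1)$$
are the same affine function $\ell(x)$. Each extreme ray with $u_0,v_0>0$ gives a lift-and-project cut $\ell(x)\ge0$. Its strengthening is $\ell(x)+\sum_{i\in J}\delta_is_i\ge0$, where
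$$\delta_i=\min\big(u_0\lceil r_i\rceil-u_i,\ -v_0\lfloor r_i\rfloor-v_i\big),\qquad r_i=\frac{u_i-v_i}{u_0+v_0}.$$
These cuts define $P_{L\&P+S}$. For $J=\{1,\dots,n\}$, this is the construction of [9, Section 2.7] written in the slacks, with the sign of $u_0$ as in [4, 5].

### 2.7 Two conventions

It remains to choose $J$ and the tableau rows.

- **Literal convention.** Here $J=\{1,\dots,n\}$. Fractional cuts come from all rows. The other tableau cuts come from the rows of the integer variables $x_k$, whatever the value $\bar x_k$. This is Section 2 of [9], with the usual understanding that the row of a continuous variable is not a source of cuts.
- **Uniform convention.** Here $J=\{1,\dots,m\}$, and all tableau cuts come from rows of variables $x_k$ with $0<\bar x_k<1$.

Both parts of the uniform convention are implicit in the proof in [9]. Integer slacks are needed where mixed integer cuts are said to dominate fractional cuts, and the correspondence of [4] concerns rows with $0<\bar x_k<1$.

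## 3 Comparing the Closures

**Theorem.** *For pure 0,1 programs with integral data, Figure 1 is exact under the uniform convention, and Figure 2 is exact under the literal convention. That is, closures joined by $=$ coincide, $P_X\subseteq P_Y$ for all $P$ if a directed path leads from $Y$ to $X$, and otherwise $P_X\not\subseteq P_Y$ for some $P$ with at most four variables.*

```
FBF -----------> FB -------------------> C = F
 |                |                        |
 v                v                        v
MIBF = IBF+S --> MIB = IB+S = L&P+S ---> MI = MIR = D
 ^                ^
 |                |
IBF -----------> IB = SD = L&P ---> SA ---> LS
```
Figure 1: The relations asserted in [9].

```
FBF -----------> FB -------------------> C = F
                                           |
                                           v
MIBF = IBF+S --> L&P+S --> MIB = IB+S -> MI = MIR = D
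 ^                ^
 |                |
IBF -----------> IB = SD = L&P ---> SA ---> LS
```
Figure 2: The relations under the literal convention.

Items (1)–(5) prove the equalities and inclusions, and items (6)–(12) give the examples. Statements hold under both conventions unless we say otherwise.

**Lemma 1.** *For any system $Ax\le b$ of rank $d$, the set $P(\pi,\pi_0)$ consists of the points of $P$ that satisfy $I(\lambda)$ for all basic $\lambda$ with $\lambda A=\pi$ and $\pi_0<\lambda b<\pi_0+1$.*

*Proof.* These cuts are valid by (a). Conversely, let $x\in P$ satisfy them, and let $s$ be its slack vector. We may assume that $\theta=\pi x-\pi_0$ lies in $(0,1)$. By duality,
$$\max\{\pi y:\ \theta b-s\le Ay\le\theta b\}=\min\{\theta(v-u)b+us:\ (v-u)A=\pi,\ u,v\ge0\}.$$
The primal is feasible (take $y=\theta x$) and bounded. The minimum is therefore attained at a vertex, and the vertices are the pairs $(u,v)=(\lambda^-,\lambda^+)$ with $\lambda$ basic and $\lambda A=\pi$. For an optimal one, put $f=\lambda b-\pi_0$, so that $\lambda s=f-\theta$.

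We claim that $\lambda^-s\ge\theta(1-f)$. This is trivial if $f\ge1$. If $f\le0$, then $\lambda^-s\ge-\lambda s=\theta-f\ge\theta(1-f)$. If $0<f<1$, the claim is exactly $I(\lambda)$, whose left-hand side equals $(1-f)\lambda s+\lambda^-s$.

An optimal $y$ thus satisfies $\pi y=\theta(\pi_0+f)+\lambda^-s\ge\theta(\pi_0+1)$. The points $x^1=y/\theta$ and $x^0=(x-y)/(1-\theta)$ lie in $P$, with $\pi x^1\ge\pi_0+1$ and $\pi x^0\le\pi_0$. Finally, $x=\theta x^1+(1-\theta)x^0$. ∎

**(1) $P_C=P_F$ in the pure case:**

By adding multiples of the rows $-x_j\le0$ to $u$, we can write any Chvátal cut as $\lambda Ax\le\lfloor\lambda b\rfloor$ with $\lambda\ge0$ and $\lambda A$ integral. This reads $\lambda s\ge\{\lambda b\}$, which is trivial or follows from $F(\lambda)$. Conversely, $F(\lambda)$ is the Chvátal cut with $u=\{\lambda\}$, since $uA$ is integral and $\{ub\}=f$.

**(2) $P_D=P_{MI}=P_{MIR}$ in the mixed integer case:**

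By Lemma 1 and (a), $P_D$ is the closure of all the cuts $I(\lambda)$. By (b), this closure is $P_{MI}$, for either choice of $J$.

A rounding cut can be rewritten as $(1-f)t_2+ft_1\ge f(1-f)$. It is valid for $P(\pi,\pi_0)$ by the argument in (a). The choice $t_2=\lambda^+s$, $t_1=\lambda^-s$ gives $I(\lambda)$. Hence $P_{MIR}=P_D$.

**(3) $P_{L\&P}=P_{SD}=P_{IB}$ in the mixed 0,1 case:**

System $(**)$ implies $x\in P$. If $x\in P$ and $x_j\in\{0,1\}$, it is solved by $y^j=x_jx$. If $0<x_j<1$, it says that the *conditional points*
$$y^j/x_j\qquad\text{and}\qquad(x-y^j)/(1-x_j)$$
lie in $P$ and have $j$-th coordinates 1 and 0. So its projection is $P(e_j,0)$, and $P_{L\&P}=P_{SD}$.

Lemma 1, applied to $K_N$, shows that the intersection cuts for $N$ and $x_k$ amount to the single cut $I(\lambda)$ from the row of $x_k$. Applied to $P$, it shows that the rows with $0<\bar x_k<1$ give exactly $P_{SD}$. The other rows of $x_k$ add nothing, by (a), because $P(e_k,\pi_0)=P$ for $\pi_0\neq0$.

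**(4) $P_{IB+S}=P_{MIB}$, $P_{IBF+S}=P_{MIBF}$, and $P_{L\&P+S}$ is the closure of the cuts $G(\lambda)$ from the rows of the $x_k$ with $0<\bar x_k<1$, in the mixed 0,1 case:**

Replacing $x_k$ by $x_k-\mu s$ turns $I(\lambda)$ into $I(\lambda+\mu)$, and the best $\mu$ gives $G(\lambda)$. This proves the two equalities.

In Section 2.6, normalize $u_0+v_0=1$ and put $f=v_0$, $\lambda=v-u$. The two affine functions agree exactly when $\lambda A=e_j$ and $\lambda b=f$. So the extreme rays with $u_0,v_0>0$ correspond to those vertices of $\{(u,v)\ge0:(v-u)A=e_j\}$ that satisfy $0<\lambda b<1$. As in Lemma 1, these are the pairs $(\lambda^-,\lambda^+)$ with $\lambda$ basic, that is, the rows of $x_j$ with $0<\bar x_j<1$.

Averaging the two expressions for $\ell$ with weights $f$ and $1-f$ gives
$$\ell(x)=\textstyle\sum_i\varphi(\lambda_i)s_i-f(1-f).$$
Since $r_i=-\lambda_i$, substitution gives $\varphi(\lambda_i)+\delta_i=\psi(\lambda_i)$. The strengthened cut is therefore $G(\lambda)$. In particular, $P_{L\&P+S}=P_{MIB}$ under the uniform convention.

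**(5) Every arrow in the figures is an inclusion:**

Each horizontal arrow adds cuts or, in the case of $SA$ and $LS$, constraints on the lifting. For $MIBF\to L\&P+S$, note that a fractional $\bar x_k$ from a feasible basis lies in $(0,1)$.

The upward arrows hold because $G(\lambda)$ implies $I(\lambda)$. The downward arrows hold because $G(\lambda)$ implies $F(\lambda)$ when $J=\{1,\dots,m\}$. The arrow $C\to MI$ persists in Figure 2 since, by (2), $P_{MI}$ does not depend on $J$.

We turn to the examples. All of them are pure 0,1 programs, and $c=(\frac12,\dots,\frac12)$ denotes the center of the cube.

**Lemma 2.** *Let $c\in K$. Then $c\in K(\pi,\pi_0)$ if $\pi c$ is an integer, or if $K$ contains both points $c\pm\frac12w$ for some $w$ with $|\pi w|\ge1$.*

*Proof.* If $c$ violates the disjunction, then $\pi c=\pi_0+\frac12$, so both points $c\pm\frac12w$ satisfy it. ∎

Say that a point of $P$ *survives* the basis $N$ if it lies in $K_N(\pi,\pi_0)$ for every $\pi_0$ and every $\pi$ that is an integer combination of the rows in $N$ and one other row of $A$. By (a) and (b), such a point satisfies $G(\lambda)$ with $J=\{1,\dots,m\}$ for every row of the tableau. It therefore satisfies all the tableau cuts from $N$, under either convention.

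**(6) $P_D\not\subseteq P_{SA}$ for some $P$:**

Let $P$ be the parallelogram with vertices $(0,\frac12)$, $(1,\frac12)$, $(\frac14,0)$, $(\frac34,1)$. Apply Lemma 2 with $w=(1,0)$ if $\pi_1\ne0$, and with $w=(\frac12,1)$ if $\pi_1=0\neq\pi_2$. This shows $c\in P_D$.

If $c$ were in $P_{SA}$, the conditional points $(1,2z_{12})$ and $(2z_{12},1)$ would lie in $P$. The first forces $2z_{12}=\frac12$, and the second forces $2z_{12}=\frac34$.

**(7) $P_{SA}\not\subseteq P_{LS}$ for some $P$:**

Let $P=\{x\in[0,1]^4:x_i+x_j\le1\text{ for }i\ne j\}$ and $x=\frac13\mathbf 1$. Taking $z_{ij}=0$ for $i\ne j$ gives the conditional points $e_j$ and $\frac12(\mathbf 1-e_j)$, so $x\in P_{SA}$. This is the only lifting, because $e_j$ is the only point of $P$ with $j$-th coordinate 1. For $w=(1,-1,-1,-1,-1)$ we get $wZw^T=-\frac13$, so $x\notin P_{LS}$.

**(8) $P_{LS}\not\subseteq P_{FBF}$ and $P_{LS}\not\subseteq P_{MIBF}$ for some $P$:**

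Let $P=\{x\in[0,1]^2:-2x_1+2x_2\le1\}$, and let $t$ be the slack of this constraint. Let $Z$ be the average of the matrices $(1,p)^T(1,p)$ over $p=(0,0),(0,1),(1,1)$. It is positive semidefinite and lifts $x=(\frac13,\frac23)$. The conditional points $(1,1)$, $(0,\frac12)$, $(\frac12,1)$, $(0,0)$ lie in $P$, so $x\in P_{LS}$.

At the vertex $(0,\frac12)$, the row of $x_2$ is $x_2-x_1+\frac12t=\frac12$. Both Gomory cuts read $t\ge1$, that is, $x_2\le x_1$. The point $x$ violates this inequality.

**(9) $P_C\not\subseteq P_{IBF}$ for some $P$, and $P_{MIBF}\not\subseteq P_{IB}$ for some $P$:**

For $h=1,2$, let
$$P=\{x\in[0,1]^2:\ x_2\le2hx_1,\ \ x_2\le2h(1-x_1)\}.$$
The two constraints form a basis $N$ with apex $(\frac12,h)$, and $x_2\le0$ is valid for $K_N(e_1,0)$. Thus $c\notin P_{IB}$. For $h=1$ the basis is feasible, so $c\notin P_{IBF}$.

If $h=1$, then $c$ is interior to $P$, and the vertices of $P$ are half-integral. For integral $\pi\neq0$, the maximum of $\pi x$ over $P$ is thus a multiple of $\frac12$ and is at least $\pi c+\frac12$. Rounding it down leaves at least $\pi c$, so $c\in P_C$.

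If $h=2$, only the vertices $(\frac14,1)$ and $(\frac34,1)$ give cuts. The cone at the first contains $(0,0)$ and $(1,1)$, and the cone at the second contains $(1,0)$ and $(0,1)$. In each cone, $c$ is the midpoint of two integral points. So $c$ survives both bases, and $c\in P_{MIBF}$.

**(10) $P_{MIB}\not\subseteq P_C$ and $P_{FB}\not\subseteq P_C$ for some $P$:**

Let
$$P=\{x\in[0,1]^3:\ 6x_1+4x_2+2x_3\le7,\ \ 2x_1+4x_2+6x_3\le7\}.$$
Adding the two constraints gives $x_1+x_2+x_3\le\frac74$. The Chvátal cut $x_1+x_2+x_3\le1$ then removes $c$.

We show that $c$ survives every basis $N$. Let $\pi$ be an integer combination of the rows in $N$ and one other row. The points $c\pm\frac12(1,-1,0)$ and $c\pm\frac12(0,1,-1)$ lie in $P\subseteq K_N$. By Lemma 2, we may therefore assume that the three entries of $\pi$ are equal and odd.

Modulo 2, the two displayed rows vanish and every bound is a unit vector. So the combination uses at least three bounds, and at least two of them belong to $N$. Hence $N$ omits one of the displayed constraints. If it omits the first, then $c\pm\frac12e_1\in K_N$. If it omits the second, then $c\pm\frac12e_3\in K_N$. In both cases Lemma 2 gives $c\in K_N(\pi,\pi_0)$.

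**(11) $P_{MIBF}\not\subseteq P_{FB}$ and $P_{FBF}\not\subseteq P_{FB}$ for some $P$:**

Add the constraint $6x_1+6x_2+6x_3\le11$, with slack $t$, to the system in (10). It is never tight on $P$, so it belongs to no feasible basis. Its coefficients are even, so the argument in (10) still shows that $c$ survives every feasible basis.

The infeasible basis with apex $(\frac56,1,0)$ has the row
$$x_1-(1-x_2)+x_3+\tfrac16t=\tfrac56.$$
Its fractional cut is $t\ge5$, that is, $x_1+x_2+x_3\le1$. Thus $c\notin P_{FB}$.

**(12) Under the literal convention, $P_{MIB}\not\subseteq P_{FBF}$ and $P_{L\&P+S}\not\subseteq P_{MIB}$ for some $P$:**

Let $P=\{x\in[0,1]^2:3x_1+2x_2\le4\}$, and let $t$ be the slack of this constraint. There are three nonintegral basic solutions, each with one fractional coordinate.

| $\bar x$ | Row | Cut $G(\lambda)$ |
|---|---|---|
| $(\frac23,1)$ | $x_1-\frac23(1-x_2)+\frac13t=\frac23$ | $x_1+2x_2\le2$ |
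| $(1,\frac12)$ | $x_2-\frac32(1-x_1)+\frac12t=\frac12$ | $3x_1+x_2\le3$ |
| $(\frac43,0)$ | $x_1+\frac23x_2+\frac13t=\frac43$ | $2x_1+x_2\le2$ |

The point $(\frac23,\frac23)\in P$ satisfies all three cuts, so it lies in $P_{MIB}$. It violates $x_1+x_2\le1$, which is the fractional cut from the first row, and that row comes from a feasible basis.

By (4), only the first two cuts define $P_{L\&P+S}$. The point $(\frac45,\frac35)\in P$ satisfies them and violates the third. This example refutes the three inclusions named in Section 1.

## 4 Completeness of the Diagrams

A non-inclusion $P_X\not\subseteq P_Y$ persists when $P_X$ is replaced by a larger closure or $P_Y$ by a smaller one. By (5), the examples therefore give the table below. Each class is represented by one of its names, and bracketed entries apply only under the literal convention.

| $Y$ | Families $X$ with $P_X\not\subseteq P_Y$ for some $P$ |
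|---|---|
| FBF | IBF, IB, SA, LS by (8); [MIBF, L&P+S, MIB by (12)] |
| FB | those for FBF; FBF, MIBF by (11) |
| C | those for FB; FB, MIB, L&P+S by (10) |
| IBF | FBF, FB, C by (9) |
| IB | those for IBF; IBF, MIBF by (9) |
| SA | all except SA and LS, by (6) |
| LS | those for SA; SA by (7) |
| MIBF | those for IBF; IBF, IB, SA, LS by (8) |
| L&P+S | those for MIBF; MIBF by (9) |
| MIB | those for L&P+S; [L&P+S by (12)] |
| MI | those for C and those for IBF |

In either figure, the line for $Y$ lists exactly the classes that cannot be reached from $Y$. This completes the proof of the theorem. ∎

## References

[1] K. Andersen, G. Cornuéjols and Y. Li, Split closure and intersection cuts, *Mathematical Programming 102* (2005) 457–493.

[2] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, *Mathematical Programming 58* (1993) 295–324.

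[3] E. Balas and R. Jeroslow, Strengthening cuts for mixed integer programs, *European Journal of Operational Research 4* (1980) 224–234.

[4] E. Balas and M. Perregaard, A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming, *Mathematical Programming 94* (2003) 221–245.

[5] P. Bonami, On optimizing over lift-and-project closures, *Mathematical Programming Computation 4* (2012) 151–179.

[6] S. Ceria, *Lift-and-project methods for mixed 0-1 programs*, Ph.D. dissertation, Carnegie Mellon University (1993).

[7] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics 4* (1973) 305–337.

[8] V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications 114/115* (1989) 455–499.

[9] G. Cornuéjols and Y. Li, Elementary closures for integer programs, *Operations Research Letters 28* (2001) 1–8. Our statements about this paper refer to the version revised in October 2000.

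[10] G. Cornuéjols and Y. Li, On the rank of mixed 0,1 polyhedra, *Mathematical Programming 91* (2002) 391–397.

[11] S. Dash, O. Günlük and C. Raack, A note on the MIR closure and basic relaxations of polyhedra, *Operations Research Letters 39* (2011) 198–199.

[12] M. Goemans and L. Tunçel, When does the positive semidefiniteness constraint help in lifting procedures?, *Mathematics of Operations Research 26* (2001) 796–815.

[13] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, *SIAM Journal on Optimization 1* (1991) 166–190.

[14] G. Nemhauser and L. Wolsey, A recursive procedure to generate all cuts for 0-1 mixed integer programs, *Mathematical Programming 46* (1990) 379–390.
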